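# Exact Recovery of Hidden Submatrices That Share Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the union of $m$ hidden $k\times k$ submatrices with mean $\lambda$ in an $n\times n$ standard Gaussian matrix. As in the model of Dadon, Huleihel and Bendory, the submatrices have no common entry but may share rows and columns. We assume that $2\le m\le n/k$ and $k\ge n^\beta$ for a fixed $\beta>0$, and we measure the error in the worst case over placements. When no rows or columns are shared, exact recovery is known to be possible at $\lambda^2\asymp(\log n)/k$. We prove that sharing raises the threshold by a factor of order $k$, to the sharp value $\lambda^2=(4+o(1))\log(mk)$. For $m\ge4$, maximum likelihood does not attain this value: its own sharp threshold is $4\log(mk^2)$. The optimal threshold is attained by a penalized estimator, and in polynomial time when $m$ is fixed. For every $m$, a polynomial-time algorithm succeeds above $4\log(mk^2)$, so any statistical-computational gap in $\lambda$ is at most a factor $\sqrt2$.

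## 1 Introduction

This paper concerns the problem of locating several submatrices with elevated mean in a Gaussian matrix. We observe $X=\lambda K+Z$, where $Z$ has independent standard normal entries and $K$ is the indicator of a union of $m$ disjoint $k\times k$ submatrices. The goal is to recover $K$ exactly.

For one submatrix, the statistical limits are well understood [4, 5, 6]. For many submatrices, the standard model requires the row sets to be pairwise disjoint, and likewise the column sets [2, 3]. In that model, Chen and Xu [2] showed that the exact recovery threshold is $\lambda^2\asymp(\log n)/k$, whatever the value of $m$. Known efficient algorithms need $\lambda\gtrsim 1\wedge(\sqrt n/k)$, up to logarithmic factors, and the region in between is believed to be computationally hard.

Dadon, Huleihel and Bendory [1] work with a larger class, in which the submatrices only need to be disjoint as sets of entries. In biclustering terms, one sample may then belong to several clusters. They study detection over this class, and [7] extends their analysis to inhomogeneous signals. For recovery with arbitrary index sets, [1, Table 1] quotes the thresholds of [2, 3], in which $m$ does not appear. We ask whether those thresholds extend to the larger class.

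To our knowledge, the available bounds leave a factor of order $k$ in $\lambda^2$. The lower bound of [2] still applies, and thresholding each entry succeeds at $\lambda^2\asymp\log n$. The recent work [8] has a different goal, namely finding one dense submatrix among many.

**Main contributions.** We show that the quoted thresholds fail in the worst case as soon as $m=2$, and we find the correct threshold with its constant. Table 1 gives a summary.

| Placements | Estimators | Threshold for $\lambda^2$ |
|---|---|---|
| No shared rows or columns [2] | All | $\Theta((\log n)/k)$ |
| No shared entries | All | $4\log(mk)$ |
| No shared entries, $m\ge4$ | Maximum likelihood | $4\log(mk^2)$ |
| No shared entries, $m$ fixed | Polynomial time | $4\log(mk)$ |
| No shared entries, any $m$ | Polynomial time | Between $4\log(mk)$ and $4\log(mk^2)$ |

*Table 1: Worst-case exact recovery for $2\le m\le n/k$ and $k\ge n^\beta$. The last four rows are proved here and hold up to a factor $1+o(1)$.*

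We also show that the failure is not confined to a few entries. For $(\log n)/k\lesssim\lambda^2\lesssim\log m$, the minimax number of misclassified entries is of order $mk\log(m)/\lambda^2$. Our results do not contradict the theorems of [1] on detection or on consecutive submatrices.

The lower bound hides an assignment problem inside the submatrices. The constant $4$ comes from the same exchanges as in Gaussian planted matching [10] and the hidden Hamiltonian cycle problem [11], and we borrow the alternating-cycle counts used there.

The main difficulty is to prove that no other arrangement is worse. The usual tool is the union bound
$$\max_K\sum_{K'\ne K}e^{-\lambda^2|K\triangle K'|/8},$$
which determines thresholds of this kind up to a constant factor (Krishnamurthy [9]). Here it gives the wrong constant, because some placements have about $(mk^2)^2$ neighbors at distance four. The union bound is the largest row sum of a matrix. We replace it by the operator norm of that matrix, and bound the norm using the rank, the row and column sums, and the number of placements.

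**Notation.** We identify a set $M\subset[n]^2$ with its indicator matrix and with a bipartite graph. The vertices of the graph are the rows and columns, which we call *lines*, and $\deg_M(u)$ is the degree of line $u$. We write $\triangle$ for symmetric difference, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\|\cdot\|$ for the operator or Euclidean norm. Logarithms are natural, and $C$ is an absolute constant that may change from line to line. Throughout,
$$N=mk,\qquad \kappa=mk^2,\qquad \theta=e^{-\lambda^2/8}.$$

## 2 Problem Formulation

Following [1], let $\mathcal K_{k,m,n}$ be the family of all sets
$$K=\bigcup_{i=1}^m S_i\times T_i,\qquad S_i,T_i\subset[n],\quad |S_i|=|T_i|=k,$$
in which the products $S_i\times T_i$ are pairwise disjoint. Every such $K$ has $\kappa$ entries and rank at most $m$, and its degrees lie in $\{0,k,\dots,mk\}$. A line is *active* if it meets $K$. There are at most $N$ active rows and $N$ active columns.

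**Definition 1 (Exact recovery).** Let $\mathbb P_K$ be the law of $X=\lambda K+Z$, where $m$, $k$ and $\lambda>0$ are known. An estimator $\hat K$ achieves exact recovery if
$$\sup_{K\in\mathcal K_{k,m,n}}\mathbb P_K(\hat K\ne K)\to0\qquad\text{as } n\to\infty.$$

This is the worst-case criterion used in [1] for consecutive submatrices. The target is the union, since the individual submatrices need not be identifiable. For example, a $k\times2k$ block can be split in many ways.

**Standing assumptions.** In all results, $m\ge2$, $mk\le n$, and $k\ge n^\beta$ for a fixed $\beta>0$. We take $n$ sufficiently large and fix $\epsilon\in(0,4)$. Running times count real arithmetic operations, and their exponents may depend on $\beta$.

## 3 Main Results

**Upper bounds.** We consider three estimators. The maximum likelihood (ML) estimator $\hat K_{\rm ML}$ maximizes $\langle X,K\rangle$ over $\mathcal K_{k,m,n}$. The other two begin with a polynomial-time screening step that finds the active lines (Lemma 1).

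The penalized estimator pads the active lines with the first inactive ones to form an $N\times N$ window. On this window, define a matrix $B$ indexed by $\mathcal K_{k,m,N}$ and a vector $f$ by
$$B(K,K')=\theta^{|K\triangle K'|}\,\mathbb 1\{K\ne K'\},\qquad f=\sum_{j\ge0}(B/\tau)^j\mathbf 1,\qquad \tau=\frac1{\log N}. \tag{1}$$
We will show that the series converges above the threshold. The estimator is
$$\hat K_{\rm pen}=\arg\max_{K\in\mathcal K_{k,m,N}}\ \big\{\lambda\langle X,K\rangle+2\log f(K)\big\}. \tag{2}$$
It favors placements that have many close competitors.

The third estimator learns the degrees of $K$ in increasing order, and then uses only the degrees. For $\Delta>0$, let
$$F_\Delta(M)=\sum_{(i,j)\in M}\big(\lambda X_{ij}-\lambda^2/2+2\log(\Delta\theta)\big).$$

**Algorithm 1 (Degree peeling).**

1. Let $U$ be the set of lines found by screening. Set $\hat d_u=0$ for $u\notin U$.
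2. For $\Delta=k,2k,\dots,mk$:
   - Maximize $F_\Delta(M)$ over $M\subset[n]^2$, subject to $\deg_M(u)=\hat d_u$ for $u\notin U$.
   - For every $u\in U$ with $\deg_M(u)<\Delta+k/2$, set $\hat d_u=\Delta$ and remove $u$ from $U$.
3. Output a maximizer of $\langle X,M\rangle$ among all $M\subset[n]^2$ with degrees $\hat d$.

Each maximization is a minimum-cost flow problem, so the algorithm runs in polynomial time. If a step of any estimator is undefined, its output is arbitrary.

**Theorem 1 (Recovery upper bounds).**

1. *(Penalized ML) If $\lambda^2\ge(4+\epsilon)\log(mk)$, then $\hat K_{\rm pen}$ achieves exact recovery.*
2. *(Efficient, fixed $m$) Under the same condition, if $m$ is fixed, exact recovery is achievable in polynomial time, with an exponent depending on $m$ and $\beta$.*
3. *(Efficient, any $m$) If $\lambda^2\ge(4+\epsilon)\log(mk^2)$, then Algorithm 1 achieves exact recovery.*
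4. *(ML) If $\lambda^2\ge(4+\epsilon)\log(mk^2)$, then $\hat K_{\rm ML}$ achieves exact recovery.*

**Lower bounds.** The constants in items 1 and 2 cannot be improved, nor can the constant in item 4 when $m\ge4$.

**Theorem 2 (Information-theoretic lower bound).** *If $\lambda^2\le(4-\epsilon)\log(mk)$, then*
$$\inf_{\hat K}\sup_{K\in\mathcal K_{k,m,n}}\mathbb P_K(\hat K\ne K)\to1.$$

**Theorem 3 (Lower bound for maximum likelihood).** *Let $m\ge4$ and $\lambda^2\le(4-\epsilon)\log(mk^2)$. There is $K\in\mathcal K_{k,m,n}$ such that, with $\mathbb P_K$-probability tending to one, some $K'\in\mathcal K_{k,m,n}$ satisfies $\langle X,K'\rangle>\langle X,K\rangle$.*

In particular, this $K$ does not maximize $\langle X,\cdot\rangle$ over any relaxation of $\mathcal K_{k,m,n}$.

The next result describes the error well below the threshold. Its rate is analogous to the clustering term in the checkerboard model of [12].

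**Theorem 4 (Number of misclassified entries).** *If $32\log(2n+1)/k\le\lambda^2\le(\log m)/12$, then*
$$\inf_{\hat K}\sup_{K\in\mathcal K_{k,m,n}}\mathbb E_K|\hat K\triangle K|=\Theta\Big(\frac{mk\log m}{\lambda^2}\Big).$$

**Phase diagram.** Exact recovery is impossible on the whole scale $\lambda=n^{-\alpha}$, $\alpha\ge0$, used in the diagrams of [1]. The transitions occur at $\lambda^2=c\log n$. With $k=\Theta(n^b)$ and $m=\Theta(n^\mu)$, there are three regions.

1. *Impossible:* $c<4(b+\mu)$.
2. *Possible, although ML fails if $m\ge4$:* $4(b+\mu)<c<4(2b+\mu)$. For fixed $m$, this region is computationally easy.
3. *Easy for every $m$:* $c>4(2b+\mu)$.

## 4 Proofs

We repeatedly use the following *flow decomposition*. Given sets $M$ and $M'$, orient the edges of $M\setminus M'$ from row to column and those of $M'\setminus M$ from column to row. The *excess* of a line $u$ is its out-degree minus its in-degree, which equals $\pm(\deg_M(u)-\deg_{M'}(u))$.

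The oriented graph is an edge-disjoint union of directed simple cycles and directed simple paths, where each path goes from a line of positive excess to a line of negative excess. The number of paths with endpoint $u$ is the absolute excess of $u$. Along each path or cycle, the edges alternate between $M\setminus M'$ and $M'\setminus M$.

### 4.1 Proof of Theorem 1

#### 4.1.1 Screening

**Lemma 1.** *If $\lambda^2\ge4\log N$, the active lines can be found in polynomial time with probability $1-o(1)$, uniformly in $K$.*

*Proof.* Let $s=\lceil4/\beta\rceil$, so that $N^s\ge n^4$. Form the graph $\Gamma=\{(i,j):X_{ij}\ge0.9\lambda\}$, and keep each line that lies in a $2s\times2s$ biclique of $\Gamma$. An entry outside $K$ belongs to $\Gamma$ with probability at most $N^{-3/2}$. An entry of $K$ belongs to $\Gamma$ with probability $1-o(1)$.

Consider a row of $S_i$. Fix $2s$ rows of $S_i$ that include it, and $\lfloor k/(2s)\rfloor$ disjoint groups of $2s$ columns of $T_i$. Each group independently gives a biclique with probability at least $1/2$. Columns are treated in the same way. By a union bound, all active lines are kept with probability $1-o(1)$.

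The probability that some inactive line has $s$ active neighbors is at most $2nN^{-s/2}=o(1)$. The probability of an $s\times s$ biclique on inactive lines is at most $n^{2s}N^{-3s^2/2}=o(1)$. Suppose that neither event occurs. A $2s\times2s$ biclique containing an inactive line would have more than $s$ inactive lines on the opposite side, and hence on both sides. This is impossible. ∎

When screening succeeds, the padded window is a deterministic function of $K$. It therefore suffices to prove items 1 and 2 for $n=N$. In the next three subsections we assume this and write $\mathcal K=\mathcal K_{k,m,N}$.

#### 4.1.2 Exact recovery using the penalized estimator

Let $A_d$ be the matrix indexed by $\mathcal K$ with $A_d(K,K')=\mathbb 1\{|K\triangle K'|=d\}$.

**Proposition 1.** *For every $d\ge1$, $\ \|A_d\|\le(CN\log^4N)^{d/2}$.*

Assume this for now. If $\lambda^2\ge(4+\epsilon)\log N$, then $\theta^2\le N^{-1-\epsilon/4}$, and so
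$$\|B\|\le\sum_{d\ge1}(C\theta^2N\log^4N)^{d/2}<\tau.$$
Thus the series in (1) converges, $f\ge\mathbf 1$, and $Bf\le\tau f$ entrywise.

Under $\mathbb P_K$, if $|K\triangle K'|=d$, then $\langle X,K'-K\rangle\sim\mathcal N(-\lambda d/2,d)$. Hence
$$\mathbb E_K\,e^{\lambda\langle X,K'-K\rangle/2}=\theta^d. \tag{3}$$
By Markov's inequality, the probability that some $K'\ne K$ scores at least as much as $K$ in (2) is at most
$$\sum_{K'}B(K,K')\frac{f(K')}{f(K)}\le\tau\to0.$$
This proves item 1.

#### 4.1.3 Proof of Proposition 1

We identify a relation on a finite set with its $0/1$ matrix. We use the following form of the Schur test.

**Lemma 2.** *Let $\mathcal R$ be a relation. Suppose that a randomized forward procedure maps $x$ to $y$ with probability $P(x,y)$, and a randomized backward procedure maps $y$ to $x$ with probability $Q(y,x)$. Both may abort. If $P(x,y)Q(y,x)\ge1/L$ for all $(x,y)\in\mathcal R$, then $\|\mathcal R\|\le\sqrt L$.*

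*Proof.* For any vectors $a$ and $b$, the Cauchy–Schwarz inequality gives
$$\sum_{(x,y)\in\mathcal R}|a_xb_y|\le\sqrt L\sum_{x,y}|a_x|\sqrt{P(x,y)}\;|b_y|\sqrt{Q(y,x)}\le\sqrt L\,\|a\|\|b\|.\qquad∎$$

Put $h=3N\log N$. Since $|\mathcal K|\le N^{2N}\le e^h/2$, we have $\|A_d\|\le e^d$ for $d>h$. From now on, let $d\le h$.

**Step 1: Localization.** We first reduce to placements near a common reference. A *frame* is a pair $\phi=(R,w)$, where $R\in\mathcal K$ and $w$ assigns a positive integer to each line.

Given $K$, draw a frame as follows. Choose $R$ with probability proportional to $e^{-|K\triangle R|}$, which is the exponential mechanism of [13]. Then set $w_u=\deg_{K\triangle R}(u)+\xi_u$, where the $\xi_u$ are independent and $\mathbb P(\xi_u=j)=2^{-j}$ for $j\ge1$. Let $\nu_K$ be the law of this frame.

Call a frame *good* if $\sum_uw_u\le5h$. We claim that if $|K\triangle K'|=d$, then
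$$\sum_{\phi\text{ good}}\min\{\nu_K(\phi),\nu_{K'}(\phi)\}\ge120^{-d}. \tag{4}$$

Under $\nu_K$, the event $|K\triangle R|\le h$ has probability at least $1-|\mathcal K|e^{-h}\ge1/2$. The probability of each $R$ under $\nu_{K'}$ is at least $e^{-2d}$ times its probability under $\nu_K$. Fix $R$ in this event, and let $g$ and $g'$ be the degree vectors of $K\triangle R$ and $K'\triangle R$. Then $\sum_u|g_u-g'_u|\le2d$.

A vector $w_u=\max(g_u,g'_u)+\zeta_u$ with all $\zeta_u\ge1$ has conditional probability at least $4^{-d}\prod_u2^{-\zeta_u}$ under both laws. By Markov's inequality, the vectors with $\sum_u\zeta_u\le8N$ carry at least half of the mass $\prod_u2^{-\zeta_u}$. They give good frames, because $2h+2d+8N\le5h$. The sum in (4) is therefore at least $\frac14(4e^2)^{-d}\ge120^{-d}$.

For a nonnegative unit vector $x$, set $x_\phi(K)=x(K)\sqrt{\nu_K(\phi)}$. By (4),
$$x^\top A_dx\le120^d\sum_{\phi\text{ good}}x_\phi^\top A_dx_\phi,\qquad \sum_\phi\|x_\phi\|^2=1.$$
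So it suffices to fix a good frame and bound the restriction of $A_d$ to
$$\mathcal K_\phi=\{K\in\mathcal K:\deg_{K\triangle R}(u)\le w_u\text{ for all }u\}.$$

**Step 2: A consequence of low rank.** For $K\in\mathcal K_\phi$, consider the matrix with entries $(K-R)_{uv}/\sqrt{w_uw_v}$. Its rank is at most $2m$. Its operator norm is at most $1$, by the degree bounds and the Cauchy–Schwarz inequality. Its squared Frobenius norm is therefore at most $2m$, that is,
$$\sum_{uv\in K\triangle R}\frac1{w_uw_v}\le2m. \tag{5}$$

Put $W_u=2w_u$ and $H=10h$, so that $\sum_uW_u\le H$. Let $\mathcal M$ be the family of all $M\subset[N]^2$ whose difference graph $G=M\triangle R$ satisfies
$$\deg_G(u)\le W_u\ \text{ for all }u,\qquad \sum_{uv\in G}\frac1{W_uW_v}\le m. \tag{6}$$
If $K,K'\in\mathcal K_\phi$ and $K\cap K'\subset M\subset K\cup K'$, then $M\triangle R\subset(K\triangle R)\cup(K'\triangle R)$. Hence $M\in\mathcal M$, by (5).

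Define two relations on $\mathcal M$ in terms of the oriented difference of $(M,M')$.

- In $\mathcal P_\ell$, the difference has $\ell$ edges, all excesses are multiples of $k$, and there is a flow decomposition without cycles.
- In $\mathcal C_\ell$, the difference is one directed simple cycle of length $\ell$.

We can pass from $K$ to $K'$ inside $\mathcal M$ by flipping all the paths first and then the cycles one at a time. So the restriction of $A_d$ to $\mathcal K_\phi$ is entrywise at most
$$\sum_{\ell_0+\dots+\ell_t=d}\mathcal P_{\ell_0}\mathcal C_{\ell_1}\cdots\mathcal C_{\ell_t}.$$
Here $\mathcal P_0$ is the identity, and the sum has at most $2^d$ terms. Since $H=30N\log N$, it remains to prove that
$$\|\mathcal P_\ell\|\le(CH)^{\ell/2},\qquad \|\mathcal C_\ell\|\le(CH\log^3H)^{\ell/2}. \tag{7}$$

**Step 3: Paths.** Write $G=M\triangle R$ and $G'=M'\triangle R$. Consider the walk on lines with transition probabilities
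$$p_G(u,v)=\frac{\mathbb 1\{uv\in G\}}{2W_u}+\frac{W_v}{2H}.$$
By (6), these sum over $v$ to at most one. Each edge $uv$ of $M\triangle M'$ lies in exactly one of $G$ and $G'$, and in either case
$$p_G(u,v)\,p_{G'}(v,u)\ge\frac1{4H}. \tag{8}$$

For a pair in $\mathcal P_\ell$, the excess vector is a sum of at most $2\ell/k$ vectors of the form $\pm k e_u$. It has at most $(4N+1)^{2\ell/k}\le C^\ell$ possible values. The ordered list of path lengths has at most $2^\ell$ possible values.

The forward procedure guesses both uniformly. It then runs $p_G$-walks from the lines of positive excess, taken in a fixed order with multiplicity, and flips the edges traversed. The backward procedure does the same from the lines of negative excess, using $p_{G'}$. By (8), the product of the two success probabilities is at least $(CH)^{-\ell}$. Lemma 2 gives the first bound in (7).

**Step 4: Cycles that meet both $G$ and $G'$.** Let $u\to v$ be an edge of the cycle that lies in $G'$. The forward procedure starts at $v$ with probability $W_v/H$ and takes $\ell-1$ steps with $p_G$. Its starting probability is at least $p_G(u,v)$, the factor for the omitted step.

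The backward procedure starts in the same way at the tail of an edge lying in $G$, and walks in reverse with $p_{G'}$. By (8), this part of $\mathcal C_\ell$ has norm at most $(4H)^{\ell/2}$.

**Step 5: Cycles contained in $G$.** Cycles contained in $G'$ give the transposed relation, so this is the last case. Write the cycle as $u_1,\dots,u_\ell$. The graph $G'$ is obtained from $G$ by deleting it.

By a *$G$-walk* we mean the procedure that starts at $u$ with probability $W_u/H$, and moves from a line $v$ along each incident edge of $G$ with probability $1/W_v$. By *sampling a line* we mean choosing $u$ with probability $W_u/H$.

If $\ell\ge\log H$, use a $G$-walk forward and sample $\ell$ lines independently backward. The product of the probabilities is at least $H^{-\ell-1}\ge(eH)^{-\ell}$, which suffices.

Now let $4\le\ell<\log H$. Since $M'$ agrees with $R$ on the cycle, every second edge of the cycle belongs to $R$. Label the cycle so that $u_2u_3\in R$.

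As in color coding [14], color the lines independently and uniformly with colors in $[\ell]$. With probability $\ell^{-\ell}$, each $u_i$ receives color $i$. At the cost of a factor $\ell^\ell$ in the norm, we may therefore fix a coloring and keep only the pairs whose cycle has a labeling with both properties.

For lines $u$ and $v$ of colors $i<j$, a *colored path* is a path $u=v_i,v_{i+1},\dots,v_j=v$ in which each $v_t$ has color $t$. Give it the weight $\prod_{i<t<j}W_{v_t}^{-1}$, and let $\sigma_G(u,v)$ be the total weight of the colored paths from $u$ to $v$ in $G$. For fixed $i<j$, summing over one step at a time gives
$$\sum_{u,v}\sigma_G(u,v)\le\sum_uW_u\le H. \tag{9}$$
The same holds for $G'$. Define
$$r_{ij}=\sigma_G(u_i,u_j)\prod_{i<t<j}W_{u_t},\qquad r'_{ij}=\sigma_{G'}(u_i,u_j)\prod_{i<t<j}W_{u_t}.$$
A colored path from $u_i$ to $u_j$ in $G$, drawn in proportion to its weight, equals $u_i,u_{i+1},\dots,u_j$ with probability $1/r_{ij}$.

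We have $r_{i,i+1}=1$. For $j\ge i+2$, a colored path that avoids $u_{i+1},\dots,u_{j-1}$ uses no edge of the cycle, so it lies in $G'$. Every other colored path can be split at some $u_t$. Therefore
$$r_{ij}\le r'_{ij}+\sum_{i<t<j}r_{it}r_{tj}. \tag{10}$$

*Case (a): $r'_{ij}\ge r_{ij}/2$ for some $j\ge i+2$.* Treat each of the at most $\ell^2$ choices of $(i,j)$ as a separate relation. The forward procedure generates $u_j,\dots,u_\ell,u_1,\dots,u_i$ by a $G$-walk, and then draws a colored path from $u_i$ to $u_j$. Its success probability is at least
$$\frac1{H\sigma_G(u_i,u_j)}\prod_{t\ne i,j}W_{u_t}^{-1}.$$
The backward procedure chooses $(u_i,u_j)$ with probability $\sigma_{G'}(u_i,u_j)/H$, as (9) allows, and samples the other $\ell-2$ lines. The product of the probabilities is at least $H^{-\ell}r'_{ij}/r_{ij}\ge H^{-\ell}/2$.

*Case (b): there is no such pair.* By (10), $r_{ij}\le2\sum_{i<t<j}r_{it}r_{tj}$ whenever $j\ge i+2$. Induction on $j-i$ gives $r_{ij}\le(2\ell)^{j-i-1}$.

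The forward procedure chooses the edge $u_1u_\ell$ of $G$ with probability $1/(mW_{u_1}W_{u_\ell})$, as (6) allows. It then draws a colored path from $u_1$ to $u_\ell$.

The backward procedure samples $u_1$ and $u_\ell$. It chooses $u_2u_3$ uniformly from the $\kappa$ entries of $R$, and each remaining line uniformly from the $2N\le H$ lines. Since $m\kappa=N^2\le H^2$, the product of the probabilities is at least
$$\frac1{m\,r_{1\ell}}\cdot\frac1{H^2}\cdot\frac1\kappa\cdot\frac1{H^{\ell-4}}\ge(2\ell H)^{-\ell}.$$

By Lemma 2, the short cycles contained in $G$ contribute a norm of at most
$$\ell^\ell\Big(\ell^2\sqrt{2H^\ell}+(2\ell H)^{\ell/2}\Big)\le(C\ell^3H)^{\ell/2}.$$
Since $\ell<\log H$, this proves (7) and Proposition 1. ∎

#### 4.1.4 An efficient estimator for fixed $m$

Two rows of $K$ have the same *type* if they are equal as vectors, and similarly for columns. There are at most $2^m$ types on each side. The orbit of $K$ under row and column permutations is described by its *shape*, which consists of the matrix of values between types and the sizes of the types. All shapes can be listed in polynomial time, by listing how many lines have each membership pattern in the $m$ submatrices.

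The vector $f$ is constant on orbits, and it is the unique solution of $f=\mathbf 1+Bf/\tau$. The distance $|K\triangle K'|$ depends only on the two shapes and on the two contingency tables of types, one for rows and one for columns. There are polynomially many tables, and the numbers of type assignments realizing them are products of multinomial coefficients.

Dividing by the number of automorphisms of the shape, we can thus compute the sum of $B(K,\cdot)$ over any orbit. Hence $f$ is obtained from a linear system of polynomial size.

We next build a polynomial list of candidates by exhaustive sampling, in the manner of [15]. Call a type *large* if it has at least four members. Enumerate the shape, all members of the small types, and four members of each large type.

For a line outside the small types, its *signature* is its vector of values on the large types of the opposite side. Estimate each value by comparing the average over the four chosen members with $\lambda/2$. For a fixed correct guess, each comparison errs with probability at most $e^{-\lambda^2/2}\le N^{-2}$. So all signatures are correct with probability $1-o(1)$.

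For each guess, assign these lines to large types so as to maximize $\langle X,K'\rangle$, subject to the signatures and the type sizes. Discard infeasible guesses. The signatures determine every entry between two large types, so the maximization splits into two transportation problems, one for rows and one for columns.

All feasible assignments for a guess give members of the same orbit, and hence the same value of $f$. With probability $1-o(1)$, the true $K$ is the unique maximizer of (2) and is feasible for the correct guess. It is then the candidate produced by that guess. Returning the candidate with the largest score in (2) proves item 2.

#### 4.1.5 Exact recovery using degree peeling

We return to general $n$. Under the hypothesis of items 3 and 4, $\eta=\kappa\theta^2\to0$. Assume that $\eta\le1/2$.

For $D\subset[n]^2$, call $F_\Delta(K\triangle D)-F_\Delta(K)$ the *gain* of $D$. Give each entry of $K$ the weight $1/\Delta$ and every other entry the weight $\eta\Delta/\kappa$. Let $\omega(D)$ be the product of the weights in $D$. A Gaussian computation gives $\mathbb E_Ke^{\mathrm{gain}(D)/2}=\omega(D)$. So $D$ has nonnegative gain with probability at most $\omega(D)$.

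In the next lemma, paths and cycles are simple and alternate between $K$ and its complement.

**Lemma 3.** *The cycles have total weight at most $2\eta^2$. If $U$ is a set of at most $2\kappa/\Delta$ lines, the paths from a line $u$ to $U$ have total weight at most $4(1+\deg_K(u)/\Delta)$.*

*Proof.* A cycle with $j\ge2$ edges in $K$ is determined by an ordered list of those edges. Such cycles have total weight at most $\eta^j$.

A path consists of three parts. First comes an optional edge of $K$, which contributes a factor $1+\deg_K(u)/\Delta$. Then come pairs of edges, the first outside $K$ and the second in $K$. Given the current line, a pair is determined by its second edge, so the choices for each pair have total weight at most $\eta$. Last comes an optional edge outside $K$ ending in $U$, which contributes at most $1+2\eta$. Finally, $(1+2\eta)/(1-\eta)\le4$. ∎

Consider stage $\Delta$ of Algorithm 1, run with the deterministic set $U_\Delta=\{u:\deg_K(u)\ge\Delta\}$ and the correct degrees outside it. Note that $|U_\Delta|\le2\kappa/\Delta$.

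Let $M$ be the maximizer, and take a flow decomposition of $(K,M)$. Every path has both endpoints in $U_\Delta$. Undoing a path preserves feasibility, so every path has nonnegative gain.

Fix $u\in U_\Delta$. Put $\rho=\deg_K(u)/\Delta\ge1$ and $t=\lceil k\rho/4\rceil$. If $|\deg_M(u)-\deg_K(u)|\ge t$, there are $t$ edge-disjoint paths from $u$ to $U_\Delta$ with nonnegative gains. By independence and Lemma 3, this has probability at most
$$(8\rho)^t/t!\le(32e/k)^{k/4}.$$
A union bound shows that, with probability $1-o(1)$, for all stages $\Delta$ and all $u\in U_\Delta$,
$$|\deg_M(u)-\deg_K(u)|<\frac{k\deg_K(u)}{4\Delta}.$$

If $\deg_K(u)=\Delta$, this gives $\deg_M(u)<\Delta+k/4$. If $\deg_K(u)\ge\Delta+k$, it gives
$$\deg_M(u)>(\Delta+k)\Big(1-\frac k{4\Delta}\Big)\ge\Delta+\frac k2.$$
By Lemma 1 and induction on $\Delta$, the algorithm therefore finds all the degrees. Its last step can then fail only if some cycle has nonnegative gain, which has probability at most $2\eta^2$. This proves item 3.

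#### 4.1.6 Exact recovery using the ML estimator

By (3), the error probability is at most $\sum_{K'\ne K}\theta^{|K\triangle K'|}$. Since $|K'|=|K|$, each term equals $\omega(K\triangle K')$, whatever the value of $\Delta$. Group the terms by the set $U$ of lines on which the degrees of $K$ and $K'$ differ.

If $U$ is empty, the difference is a nonempty union of cycles. These terms sum to at most $e^{2\eta^2}-1=o(1)$.

If $|U|=j\ge1$, take $\Delta=2\kappa/j$. By Lemma 3, the paths with both endpoints in $U$ have total weight at most $4(j+2\kappa/\Delta)=8j$. Every nonzero excess is at least $k$ in absolute value, so the decomposition has at least $jk/2$ paths. The terms for this $U$ sum to at most
$$e^{2\eta^2}\sum_{t\ge jk/2}\frac{(8j)^t}{t!}\le4\Big(\frac{16e}k\Big)^{jk/2}.$$
There are at most $(2n)^j$ such sets $U$, so the total over $j\ge1$ is $o(1)$. This proves item 4. ∎

### 4.2 Proof of Theorem 2

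Fix a set $S_0$ of $k-1$ rows and $m$ further rows $a_1,\dots,a_m$. This is possible because $k-1+m\le mk$. Call a labeling $\pi:[N]\to[m]$ *balanced* if it takes each value $k$ times, and define
$$K_\pi=\bigcup_{i=1}^m\big(S_0\cup\{a_i\}\big)\times\pi^{-1}(i). \tag{11}$$
The column sets are disjoint, so $K_\pi\in\mathcal K_{k,m,n}$. The rows of $S_0$ carry no information about $\pi$.

Put the uniform prior on balanced labelings. The Bayes estimator maximizes $\langle X,K_\pi\rangle$, and its error probability is a lower bound on the minimax error. We show that it fails with probability $1-o(1)$, uniformly in $\pi$.

Let $J_1$ be the set of columns with $\pi(c)\le m/2$, and let $J_2=[N]\setminus J_1$. Both sets have size at least $N/3$. Write $a(c)=a_{\pi(c)}$. Let $Y$ count the pairs $(c,c')\in J_1\times J_2$ such that
$$Z_{a(c),c},\ Z_{a(c'),c'}<-\lambda/2\qquad\text{and}\qquad Z_{a(c'),c},\ Z_{a(c),c'}>\lambda/2.$$
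For such a pair, exchanging the labels of $c$ and $c'$ changes only these four entries and strictly increases the likelihood.

Let $p=\mathbb P(Z_{11}>\lambda/2)$. Then $\mathbb EY=|J_1||J_2|p^4$. Pairs with no common column give independent events. Two pairs with exactly one common column impose at least six independent conditions. Hence
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{|J_1||J_2|p^4}+\frac N{|J_1||J_2|p^2}\le\frac9{(Np^2)^2}+\frac9{Np^2}.$$
The hypothesis gives $p\ge N^{-1/2+\epsilon/8-o(1)}$, so $Np^2\to\infty$. By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$. ∎

### 4.3 Proof of Theorem 3

Let $q\ge1$ be the largest integer with $2q(q+1)\le m$, and put $L=qk$. Then $12q^2>m$, so $L^2\ge\kappa/12$.

Take disjoint row sets $S,I_1,I_2$ of sizes $k,L,L$, and disjoint column sets $J_1,J_2$ of size $L$. Let $K$ consist of the two blocks
$$(S\cup I_1)\times J_1\qquad\text{and}\qquad(S\cup I_2)\times J_2,$$
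together with $m-2q(q+1)$ further $k\times k$ submatrices on unused rows and columns. Each block splits into a grid of $q(q+1)$ submatrices. At most $mk$ rows and $mk$ columns are used, so $K\in\mathcal K_{k,m,n}$.

Fix $S_0\subset S$ of size $k-1$, and let $(a,a',c,c')\in I_1\times I_2\times J_1\times J_2$. The grids can be chosen to contain $(S_0\cup\{a\})\times T$ and $(S_0\cup\{a'\})\times T'$, with $c\in T\subset J_1$ and $c'\in T'\subset J_2$.

Exchange $c$ and $c'$ between these two submatrices. This removes the entries $(a,c)$ and $(a',c')$. It adds the entries $(a,c')$ and $(a',c)$, which were outside $K$. The result $K'$ belongs to $\mathcal K_{k,m,n}$.

Let $Y$ count the quadruples for which the noise is below $-\lambda/2$ on both removed entries and above $\lambda/2$ on both added entries. Each such quadruple gives $\langle X,K'\rangle>\langle X,K\rangle$. With $p$ as above, $\mathbb EY=(Lp)^4$. Two quadruples that share $j$ lines share at most $j$ entries, so
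$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{j=1}^4\binom4j(Lp)^{-j}.$$
Now $p\ge\kappa^{-1/2+\epsilon/8-o(1)}$, so $Lp\to\infty$. Hence $Y>0$ with probability $1-o(1)$. ∎

### 4.4 Proof of Theorem 4

**Upper bound.** If $|K\triangle K'|=d$, then at most $2d/k$ lines are active in $K'$ but not in $K$. Once these lines are chosen, $K'$ lies within $2N$ known rows and $2N$ known columns. The number of such $K'$ is therefore at most
$$(2n+1)^{2d/k}\binom{2N}k^{2m}\le e^{\lambda^2d/16}(2em)^{2N}.$$
All distances are at most $2\kappa\le N^2$. By (3) and a union bound,
$$\mathbb P_K\big(|\hat K_{\rm ML}\triangle K|\ge x\big)\le N^2(2em)^{2N}e^{-\lambda^2x/16}\qquad\text{for all }x>0.$$
Integrating the smaller of this bound and $1$ gives $\mathbb E_K|\hat K_{\rm ML}\triangle K|\le CN\log(m)/\lambda^2$.

**Lower bound.** Let $t=\lfloor(\log m)/(12\lambda^2)\rfloor$, so that $1\le t\le k$. In (11), take $|S_0|=k-t$ and replace the rows $a_i$ by disjoint sets of $t$ rows. Two labelings that differ in $r$ columns now give sets at distance $2tr$. The Kullback–Leibler divergence between the corresponding laws is $\lambda^2tr\le(N\log m)/12$.

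The balanced multinomial coefficient is the largest one, so the number of balanced labelings is at least $m^N/\binom{N+m-1}{m-1}=m^Ne^{-o(N)}$. A Hamming ball of radius $N/10$ contains at most $2^{0.47N}m^{N/10}\le m^{0.57N}$ labelings. A greedy choice therefore gives at least $m^{N/3}$ balanced labelings at pairwise distances greater than $N/10$.

By Fano's inequality, every test among these labelings has average error at least $1/2$. Rounding an estimator to the nearest of the corresponding sets shows that its worst-case expected error is at least $tN/20=\Omega(N\log(m)/\lambda^2)$. ∎

## 5 Conclusions and future work

When hidden submatrices of polynomial size may share rows and columns, worst-case exact recovery has the sharp threshold $\lambda^2=4\log(mk)$ for every $2\le m\le n/k$. The smaller thresholds known for submatrices with disjoint row sets and disjoint column sets therefore cannot be extended to this class.

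We have not determined whether polynomial time suffices between $4\log(mk)$ and $4\log(mk^2)$ when $m$ grows. The exact ML threshold for $m\in\{2,3\}$ also remains open. Finally, our lower bounds use submatrices that share most of their rows, and they make no claim about uniformly random placements. It would be useful to know how the threshold depends on an upper bound for this overlap.
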